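\documentclass[a4paper,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbf{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}

\title{The Exact MSE Exponent Region for Two Correlated Parameters on the Energy-Limited Gaussian Multiple-Access Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two users separately modulate one real parameter each onto a phase-synchronous Gaussian multiple-access channel (MAC) with unit noise variance, no feedback and no limit on the signal dimension. Their peak energies are $A_1T$ and $A_2T$, and their parameters differ by an amount of order $e^{-\beta T}$. For a class of sources that includes uniform and Gaussian models, we determine the region of achievable mean square error (MSE) exponents as $T\to\infty$. There is a trade-off between the users if and only if $\min\{A_1,A_2\}/18<\beta<(\sqrt{A_1}+\sqrt{A_2})^2/12$. Orthogonal access attains the whole region exactly up to the lower threshold. We also find the best exponent for linear functions of the parameters. In particular, estimating their mean is exactly as hard as estimating both. For any number of users with equal energies, we determine the best common exponent to within one percent.
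\end{abstract}

\section{Introduction}

In single-user modulation-estimation, a parameter $U$, uniform on $[0,1)$, is mapped to a signal of energy at most $\cE$ and is estimated from that signal in white Gaussian noise of unit variance. If the signal dimension is unrestricted, the smallest MSE is $e^{-\cE/6+o(\cE)}$ \cite{Goblick,Burnashev85}. \"Unsal, Knopp and Merhav \cite{UKM} posed the problem for two users who share a Gaussian MAC. They derived outer bounds on the pairs of MSE's and of MSE exponents, and interpreted them as a trade-off between the users.

The parameters in \cite{UKM} are independent. In that case a trade-off can only come from a shortage of dimensions, since users in orthogonal subspaces do not disturb each other. However, the model is motivated by remote sensing, where energy is the scarce resource and neighbouring devices measure nearly the same value. This leads to the question studied here. \emph{If two users are limited only in energy and their parameters are close, which pairs of MSE exponents are achievable, and must one user lose accuracy for the other to gain it?}

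A user now has two ways to spend energy. The leading digits of the parameters essentially agree, so they can be sent with signals that add coherently, and this serves both users. The remaining digits must be sent alone. We show that the competition between these two uses creates a trade-off on an explicit interval of correlation levels, and nowhere else.

\subsection{Related Work}

The single-user exponent is attained by quantization followed by orthogonal signalling \cite{Goblick}, and by pulse position modulation (PPM) \cite[Ch.~8]{WJ}. The converse was completed by Burnashev \cite{Burnashev84,Burnashev85}, after work of Cohn \cite{Cohn}. Band-limited signals are treated in \cite{WM}. In our problem, Burnashev's theorem bounds the exponent of user $j$ by $2\beta+A_j/6$, if the other parameter is revealed, and by $(\sqrt{A_1}+\sqrt{A_2})^2/6$, if the users are allowed to cooperate. These bounds describe a rectangle and cannot detect a trade-off.

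The closest work on correlated parameters is by \"Unsal and Knopp \cite{UK13,UK15}. They consider one-shot transmission of uniform and Gaussian samples with finite energy and with feedback. They give information-theoretic lower bounds, analyze a retransmission protocol, and observe that the users' energies accumulate at high correlation. Long blocks of correlated Gaussian samples are studied in \cite{LT,Jain}, and mappings for a single channel use in \cite{Floor}. To our knowledge, the exponent region for correlated parameters without feedback has not been determined before.

\subsection{Contributions}

Let $\epsilon_j$ be the MSE exponent of user $j$, and let $\lambda_j=(\epsilon_j-2\beta)^+$. Under the source conditions of Section~\ref{sec:model}, we prove that $(\epsilon_1,\epsilon_2)$ is achievable if and only if $6\lambda_j\le A_j$ for $j=1,2$ and
\begin{equation}\label{eq:main}
6\max\{\epsilon_1,\epsilon_2\}+2\min\{\lambda_1,\lambda_2\}\le A_1+A_2+2\sqrt{(A_1-6\lambda_1)(A_2-6\lambda_2)}.
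\end{equation}
The region for orthogonal access is obtained by deleting the square-root term.

The main work is in the converse. It must exclude modulators whose private signals are aligned so that their sum takes few values, as in codes for computation \cite{KM,NG}. Such alignment would reduce the number of competitors of the transmitted signal. We show that it costs at least as much in coherent energy as it can save. For this reason the converse also applies to a receiver that wants only the mean of the parameters. The inner and outer bounds are proved for any number of users, but for three or more users they do not always meet.

\subsection{Outline}

Section~\ref{sec:model} gives the model. Section~\ref{sec:single} prepares single-user tools, and Section~\ref{sec:mac} contains the results for the MAC. Section~\ref{sec:num} evaluates them and Section~\ref{sec:conc} concludes. The lemmas are proved in the Appendix.

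\section{Problem Formulation and Signal Models}\label{sec:model}

\subsection{Single-user setting}

Logarithms are natural, and $\bz$ is a standard Gaussian vector independent of the channel input. A \emph{code} is a list $\bx_1,\dots,\bx_M\in\mathbb{R}^N$, with repetitions allowed, such that $\|\bx_i\|^2\le\cE$. We write $d_{ii'}=\|\bx_i-\bx_{i'}\|$. The transmitted index $J$ is uniform, and
\[
Y_s=\sqrt{s}\,\bx_J+\bz .
\]
The actual channel output is $Y_1$. The noisier outputs $Y_{1/4}$ and $Y_{1/6}$ are used only in proofs. A \emph{label} is any function of the index.

\subsection{Multiuser setting}

For each positive integer $T$, user $j\in\{1,\dots,K\}$ observes a real parameter $U_j$, and the receiver observes
\begin{equation}\label{eq:mac}
\by=\sum_{j=1}^K\bx_j(U_j)+\bz,\qquad \|\bx_j(u)\|^2\le A_jT\quad\text{for all }u.
\end{equation}
The numbers $K\ge2$ and $A_j>0$ are fixed. The dimension $N$ is finite, but may depend on $T$ in any way. We speak of \emph{orthogonal access} if the users' signals lie in mutually orthogonal subspaces.

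Fix $\beta\ge0$ and put $\theta=e^{-\beta T}$. Throughout the paper we assume that, for some $\kappa>0$ independent of $T$:
\begin{itemize}
\item[(C1)] $(U_1,\dots,U_K)$ has a density that is at least $\kappa\theta^{-(K-1)}$ on $\mathcal{B}=\{u\in[0,1)^K:\max_{j,l}|u_j-u_l|\le\theta\}$;
\item[(C2)] $\E\exp(\kappa U_j^2)\le2$ and $\E\exp(\kappa(U_j-U_l)^2/\theta^2)\le2$ for all $j,l$.
\end{itemize}
One example is the uniform distribution on $\mathcal{B}$, which for $K=2$ and $\beta=0$ is the source of \cite{UKM}. Another is $U_j=V_0+\theta V_j$, where $V_0,\dots,V_K$ are i.i.d.\ standard Gaussian, or i.i.d.\ uniform on $[-2,2]$.

The \emph{exponent} of a sequence of estimators is $\liminf_{T\to\infty}(-T^{-1}\log\mathrm{MSE})$. A nonnegative tuple $(\epsilon_1,\dots,\epsilon_K)$ is \emph{achievable} if, for some sequence of modulators, every $U_j$ can be estimated from $\by$ with exponent at least $\epsilon_j$. For numbers $0\le\lambda_j\le A_j/6$ we write
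\[
\lambda_{\max}=\max_j\lambda_j,\qquad \Lambda=\sum_j\lambda_j,\qquad
\Gamma=\sum_jA_j+\sum_{j\ne l}\sqrt{(A_j-6\lambda_j)(A_l-6\lambda_l)} .
\]
All sums over pairs are over ordered pairs.

\section{Single-User Channel}\label{sec:single}

This section shows that a code with well protected digits remains decodable in stronger noise, and that this in turn limits the protection of its leading digits.

\subsection{Three bounds for an arbitrary code}

\begin{lemma}\label{lem:quarter}
If a label can be decided from $Y_1$ with error probability $p$, then for every $v>0$ it can be decided from $Y_{1/4}$ with error probability at most $Me^{2v}p+e^{-v^2/(2\cE)}$.
\end{lemma}

Let $q(\cdot\,|\,\cdot)$ be the posterior of $J$ given $Y_{1/4}$, and let $h_i=-\E\log q(i\,|\,\bx_i/2+\bz)$. The $h_i$ are nonnegative, and their average is $H(J|Y_{1/4})$. The next lemma is a form of the familiar principle that the union bound is tight when pairwise error events overlap little; see, e.g., \cite{BM}.

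\begin{lemma}\label{lem:mid}
Every rule that decides a label $g$ from $Y_1$ has error probability
\[
p\ge\frac1{2M}\sum_{g(i)\ne g(i')}\exp\left(-\frac{d_{ii'}^2}{8}-\sqrt{\cE}-h_i-h_{i'}\right).
\]
\end{lemma}

\begin{lemma}\label{lem:sixth}
Given $Y_{1/6}$, draw $J'$ from the posterior of $J$, conditionally independently of $J$. For every set $F$ of pairs and every $v>0$,
\[
\Pr\{(J,J')\in F\}\le Me^{4v}\sum_{(i,i')\in F}e^{-d_{ii'}^2/8}+e^{-v}+2e^{-v^2/(2\cE)}.
\]
\end{lemma}

\subsection{Codes with unequally protected digits}

Let the index be a uniform binary string $\omega=(\omega_1,\dots,\omega_n)$, in which $\omega_n$ is the most significant digit. Let $p_k$ be the smallest error probability in deciding $\omega_k$ from $Y_1$.

\begin{proposition}\label{prop}
Fix $\delta,L>0$, and let $n\le LT$ and $\cE=LT$. The following hold as $T\to\infty$, uniformly over all such codes.
\begin{itemize}
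\item[(a)] If $p_k\le2^{-k}e^{-\delta T}$ for all $k>k_0$, then $H(\omega_{k_0+1},\dots,\omega_n|Y_{1/4})$ is exponentially small in $T$.
\item[(b)] If $p_k\le4^{-k}e^{-\delta T}$ for all $k$, then $H(\omega|Y_{1/6})$ is exponentially small in $T$.
\item[(c)] Let $r=\lceil\log_2T\rceil\le n$. If the $r$ leading digits can be decided jointly from $Y_1$ with error probability $p$, then
\[
n\log2+\log(1/p)\le\tfrac14\E\|\bx_\omega\|^2+2H(\omega|Y_{1/4})+o(T).
\]
\end{itemize}
\end{proposition}

\begin{proof}
(a) Fixing the digits above $k$ leaves a subcode of size $2^k$. Apply Lemma~\ref{lem:quarter} with $v=\delta T/5$ to each subcode, and average. This shows that $\omega_k$ can be decided from $Y_{1/4}$ and the higher digits with exponentially small error probability. Fano's inequality and the chain rule give the claim.

(b) Call $i$ good if $h_i\le1$. By (a) with $k_0=0$ and Markov's inequality, all but an exponentially small fraction of the indices are good. Let $F_k$ consist of the pairs of good indices that agree above digit $k$ and differ in digit $k$. Lemma~\ref{lem:mid} gives
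\[
\sum_{(i,i')\in F_k}e^{-d_{ii'}^2/8}\le2^{n+1}e^{\sqrt{\cE}+2}p_k .
\]
Apply Lemma~\ref{lem:sixth} with $v=\delta T/5$ to each of the $2^{n-k}$ subcodes, and average. We obtain
\[
\Pr\{(J,J')\in F_k\}\le2e^{4v+\sqrt{\cE}+2}\,4^kp_k+e^{-v}+2e^{-v^2/(2\cE)},
\]
which is exponentially small. Both $J$ and $J'$ are uniform, so they are good except with exponentially small probability. Hence digit $k$ of $J'$ is a randomized decision on $\omega_k$, based on $Y_{1/6}$ and the higher digits, with exponentially small error probability. We conclude as in (a).

(c) Use Lemma~\ref{lem:mid} with the $r$ leading digits as the label. Over all $M^2$ pairs, the nonnegative quantity $d_{ii'}^2/8+\sqrt{\cE}+h_i+h_{i'}$ has average at most
\[
\chi=\tfrac14\E\|\bx_\omega\|^2+\sqrt{\cE}+2H(\omega|Y_{1/4})=O(T).
\]
The pairs with different labels form a fraction $f=1-2^{-r}\ge1-1/T$ of all pairs, so their average is at most $\chi/f=\chi+O(1)$. By Jensen's inequality, $p\ge\frac12Mf e^{-\chi/f}$.
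\end{proof}

Since $I(\omega;Y_{1/6})\le\cE/12$, part (b) leads back to Burnashev's exponent. For the MAC we need the decodability statement itself.

\section{Multiple-Access Channel}\label{sec:mac}

\subsection{Outer bound on the MSE exponents}

For a zero-mean random vector $X$ with finitely many values, define the \emph{deficit}
\[
D(X)=\tfrac1{12}\E\|X\|^2-I(X;X/\sqrt6+\bz).
\]
It measures the part of the energy that does not turn into information. The next lemma implies that two independent signals can mask each other only if both have a deficit.

\begin{lemma}\label{lem:add}
We have $D(X)\ge0$. If $X_1,\dots,X_K$ are independent, then $\sqrt{D(\sum_jX_j)}\le\sum_j\sqrt{D(X_j)}$.
\end{lemma}

We state the converse in a form that covers both the parameters and their linear functions.

\begin{theorem}\label{th:outer}
Fix a sequence of modulators satisfying \eqref{eq:mac}, and numbers $\lambda_1,\dots,\lambda_K\ge0$. Suppose that, whenever $\lambda_j>0$, the parameter $U_j$ can be estimated with exponent at least $2\beta+\lambda_j$ from $\by$ and the other parameters. Then $6\lambda_j\le A_j$ for all $j$.

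Suppose also that $W=\sum_ja_jU_j$, with fixed coefficients summing to one, can be estimated from $\by$ alone with exponent at least $\epsilon\ge0$, where $(\epsilon-2\beta)^+=\lambda_{\max}$. Then
\begin{equation}\label{eq:outer}
6\epsilon+2\Lambda-\max\{2\lambda_{\max},\Lambda\}\le\Gamma .
\end{equation}
Under orthogonal access, $\Gamma$ can be replaced by $\sum_jA_j$.
\end{theorem}

\begin{proof}
Let $R=\frac12(\epsilon-\max\{\lambda_{\max},\Lambda/2\})$. Then
\begin{equation}\label{eq:R}
R\le\beta,\qquad \Lambda/2\le\epsilon-2R\le\Lambda,
\end{equation}
and the left side of \eqref{eq:outer} equals $4(\epsilon+R+\Lambda/2)$. For the first assertion alone, take $R=0$ and use only Steps 1 and 2.

\emph{Step 1: reduction to a code.} Fix $\eta\in(0,1/2)$ and let $\rho=2^{-(1+\eta)}$. For a binary string $\omega$ of length $n$, put
\[
\psi(\omega)=\frac14\sum_{k=1}^n\omega_k\rho^{\,n-k+1}\in[0,1/4).
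\]
Since $\rho<1/2$, strings that differ in digit $k$ have images at least $c\rho^{\,n-k}$ apart, where $c>0$ depends only on $\eta$. Let $\omega^0,\omega^1,\dots,\omega^K$ be independent uniform strings of lengths
\[
n_0=\left\lfloor\frac{(1-2\eta)R^+T}{\log2}\right\rfloor,\qquad
n_j=\left\lfloor\frac{(1-2\eta)\lambda_jT}{2\log2}\right\rfloor .
\]
Thus $\rho^{-n_0}\le e^{(1-\eta)R^+T}$ and $\rho^{-2n_j}\le e^{(1-\eta)\lambda_jT}$. Consider the parameter values
\begin{equation}\label{eq:grid}
u_j=S_j+\psi(\omega^0)+\frac{\theta}{T}\psi(\omega^j).
\end{equation}
As in the Ziv--Zakai method \cite{ZZ,UKM}, we average over the shift. Let $S_1$ be uniform on $[0,1/4)$ and let $S_j-S_1$, $j\ge2$, be uniform on $[0,\theta/4)$, all independently. The vector \eqref{eq:grid} then lies in $\mathcal{B}$ and has density at most $4^K\theta^{-(K-1)}$. By (C1), the MSE of each estimator under this distribution is at most $4^K/\kappa$ times its true MSE.

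By Markov's inequality, we can fix a shift for which each of the at most $K+1$ estimators in the hypotheses loses only a constant factor. The sums $\bx=\sum_j\bx_j(u_j)$ now form a code indexed by $\omega=(\omega^0,\dots,\omega^K)$, with $O(T)$ digits and energy $O(T)$.

\emph{Step 2: the private digits.} Let $\lambda_j>0$. Given all the other strings, round the estimate of $u_j$ to the nearest possible value. By Chebyshev's inequality, digit $k$ of $\omega^j$ is wrong with average probability at most
\[
e^{-(2\beta+\lambda_j)T+o(T)}\,\theta^{-2}\rho^{-2(n_j-k)}\le4^{-k}e^{-\eta\lambda_jT+o(T)} .
\]
By Markov's inequality and a union bound over $k$, the hypothesis of Proposition~\ref{prop}(b) holds with $\delta=\eta\lambda_j/2$ for all but an exponentially small fraction of the values of the other strings. Therefore
\begin{equation}\label{eq:Ij}
I_j:=I\big(\omega^j;Y_{1/6}\,\big|\,(\omega^l)_{0\le l\le K,\,l\ne j}\big)=n_j\log2-o(1).
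\end{equation}
This is trivially true if $\lambda_j=0$.

Put $\mathbf{m}_j=\E[\bx_j(u_j)|\omega^0]$, $X_j=\bx_j(u_j)-\mathbf{m}_j$ and $P_j=\E\|X_j\|^2$. Given $\omega^0$, the $X_j$ are independent with zero mean. The conditional deficit of $X_j$, averaged over $\omega^0$, is
\[
D_j=P_j/12-I_j\ge0 .
\]
Hence $A_jT\ge P_j\ge12I_j$. Letting $T\to\infty$ and then $\eta\to0$ gives $6\lambda_j\le A_j$.

If $R\le0$, then \eqref{eq:R} gives $4(\epsilon+R+\Lambda/2)\le6\Lambda\le\sum_jA_j\le\Gamma$, and the proof is complete. Assume from now on that $R>0$.

\emph{Step 3: masking among the private signals.} Apply Lemma~\ref{lem:add} for each value of $\omega^0$, and average using the Cauchy--Schwarz inequality. This gives
\[
I(\omega^1,\dots,\omega^K;Y_{1/6}|\omega^0)\ge\sum_j\frac{P_j}{12}-\Big(\sum_j\sqrt{D_j}\Big)^2
=\sum_jI_j-\sum_{j\ne l}\sqrt{D_jD_l}.
\]
The channel to $Y_{1/6}$ is a degraded version of the channel to $Y_{1/4}$. So \eqref{eq:Ij} yields
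\begin{equation}\label{eq:mask}
H(\omega^1,\dots,\omega^K|Y_{1/4},\omega^0)\le\sum_{j\ne l}\sqrt{D_jD_l}+o(1).
\end{equation}

\emph{Step 4: the common digits.} On the grid \eqref{eq:grid} we have $W=\sum_ja_jS_j+\psi(\omega^0)+O(\theta/T)$, and $\theta\le\rho^{n_0}$ because $R\le\beta$. Subtract $\sum_ja_jS_j$ from the estimate of $W$, and round to the nearest value of $\psi(\omega^0)$. For large $T$, an error in digit $k$ or in any higher digit of $\omega^0$ requires an estimation error of at least $c\rho^{\,n_0-k}/4$. Its probability is therefore at most
\begin{equation}\label{eq:common}
e^{-\epsilon T+o(T)}\rho^{-2(n_0-k)}\le4^{-k}e^{-\Lambda T/2}e^{-2\eta RT+o(T)},
\end{equation}
where we used \eqref{eq:R}. Order the digits of $\omega$ so that the $k_0=n_1+\dots+n_K$ private digits are the least significant. Since $2^{k_0}\le e^{\Lambda T/2}$, Proposition~\ref{prop}(a) applies with $\delta=\eta R$ and gives $H(\omega^0|Y_{1/4})=o(1)$. The first expression in \eqref{eq:common} also shows that the $\lceil\log_2T\rceil$ leading digits are decided with error probability at most $e^{-\epsilon T+o(T)}$.

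\emph{Step 5: the energy balance.} Conditional independence and $\E\|\mathbf{m}_j\|^2\le A_jT-P_j$ imply
\[
\E\|\bx\|^2\le T\sum_jA_j+\sum_{j\ne l}\sqrt{(A_jT-P_j)(A_lT-P_l)} .
\]
Let $n=n_0+k_0$. Proposition~\ref{prop}(c), together with \eqref{eq:mask} and Step 4, gives
\begin{align*}
4(n\log2+\epsilon T)
&\le T\sum_jA_j+\sum_{j\ne l}\Big[\sqrt{(A_jT-P_j)(A_lT-P_l)}+8\sqrt{D_jD_l}\Big]+o(T)\\
&\le T\sum_jA_j+\sum_{j\ne l}\sqrt{(A_jT-12I_j)(A_lT-12I_l)}+o(T).
\end{align*}
In the last step we replaced $8$ by $12$, and used the Cauchy--Schwarz inequality with $(A_jT-P_j)+12D_j=A_jT-12I_j$. Divide by $T$, let $T\to\infty$ using \eqref{eq:Ij}, and let $\eta\to0$. This proves \eqref{eq:outer}.

Under orthogonal access, the private strings pass through independent channels once $\omega^0$ is given. The left side of \eqref{eq:mask} is then $o(1)$, and $\E\|\bx\|^2\le T\sum_jA_j$. So the sums over $j\ne l$ disappear.
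\end{proof}

\subsection{Inner bound on the MSE exponents}

We superpose a coherent signal and a private one, as Slepian and Wolf did for the MAC with a common message \cite{SW}. Here there is no common message, since two close parameters may fall in different quantization cells. We therefore send the coarse cell by PPM with wide overlapping pulses, so that neighbouring cells produce nearly the same signal.

\begin{theorem}\label{th:inner}
Let $\epsilon_j\ge0$, $\epsilon=\max_j\epsilon_j$ and $\lambda_j=(\epsilon_j-2\beta)^+$. The tuple $(\epsilon_1,\dots,\epsilon_K)$ is achievable if $6\lambda_j\le A_j$ for all $j$ and
\begin{equation}\label{eq:inner}
6\epsilon+2\Lambda-2\lambda_{\max}\le\Gamma .
\end{equation}
It is achievable with orthogonal access if these conditions hold with $\sum_jA_j$ in place of $\Gamma$.
\end{theorem}

\begin{proof}
Let $b=\min\{\beta,\epsilon/2\}$, so that $2b+\lambda_{\max}=\epsilon$ and $2b+\lambda_j\ge\epsilon_j$. Put $\Theta=Te^{-bT}$ and $\Delta_j=e^{-(b+\lambda_j/2)T}$. User $j$ clips $U_j$ to $[-T,T]$, rounds it down to a multiple $\tilde u_j$ of $\Delta_j$, and computes $c_j=\lfloor\tilde u_j/\Theta\rfloor$. It sends
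\[
\bx_j=\sqrt{(A_j-6\lambda_j)T}\;\mathbf{w}(c_j)+\sqrt{6\lambda_jT}\;\mathbf{e}_{j,\tilde u_j},
\qquad \mathbf{w}(c)=\frac1{\sqrt T}\sum_{t=1}^T\mathbf{e}_{0,c+t},
\]
where all the vectors $\mathbf{e}_{\cdot,\cdot}$ are orthonormal. The energy is $A_jT$.

Call a tuple of grid values \emph{admissible} if $|\tilde u_j-\tilde u_l|\le2\Theta$ for all $j,l$. The receiver outputs the most likely admissible tuple. By (C2), the event that some $|U_j|$ exceeds $T$ or some $|U_j-U_l|$ exceeds $T\theta$ contributes $e^{-\Omega(T^2)}$ to each MSE. Outside this event the transmitted tuple is admissible, and the squared quantization error of user $j$ is at most $\Delta_j^2\le e^{-\epsilon_jT}$.

It remains to bound the effect of decoding errors. A competitor at distance $d$ is chosen with probability at most $e^{-d^2/8}$. In what follows we omit factors that are polynomial in $T$.

Consider first a competitor with $|c_1'-c_1|\ge T+4$. Within any admissible tuple, $|c_j-c_l|\le2$ and so $\langle\mathbf{w}(c_j),\mathbf{w}(c_l)\rangle\ge1-2/T$. Each of the two sum signals thus has energy at least $(T-2)\Gamma$. They use disjoint sets of basis vectors, so $d^2\ge2(T-2)\Gamma$. There are at most $e^{(b+\Lambda/2)T}$ admissible tuples, and the squared error is $O(T^2)$. The total contribution is at most $e^{(b+\Lambda/2-\Gamma/4)T}$, which is at most $e^{-\epsilon T}$ by \eqref{eq:inner}.

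Every other competitor has $|\tilde u_l'-\tilde u_l|\le(T+8)\Theta$ for all $l$. Each user $l$ whose value is changed has at most $e^{\lambda_lT/2}$ choices and adds at least $12\lambda_lT$ to $d^2$. It therefore contributes a factor $e^{-\lambda_lT}$ to the union bound. The competitors with $\tilde u_j'\ne\tilde u_j$ thus add at most $e^{-2bT}e^{-\lambda_jT}\le e^{-\epsilon_jT}$ to the MSE of user $j$.

For orthogonal access, give each user its own orthogonal copy of the vectors $\mathbf{e}_{0,\cdot}$. The sum signal then has energy $T\sum_jA_j$, and the rest is unchanged.
\end{proof}

\subsection{The two-user region}

We can now state the main result. Define
\[
\beta_-=\frac{\min\{A_1,A_2\}}{18},\qquad \beta_+=\frac{(\sqrt{A_1}+\sqrt{A_2})^2}{12}.
\]

\begin{theorem}\label{th:main}
Consider the channel \eqref{eq:mac} with $K=2$ and a source satisfying (C1) and (C2). A pair $(\epsilon_1,\epsilon_2)$ is achievable if and only if the numbers $\lambda_j=(\epsilon_j-2\beta)^+$ satisfy $6\lambda_j\le A_j$ and \eqref{eq:main}. Moreover:
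\begin{itemize}
\item[(i)] For $\beta\le\beta_-$, the region is the rectangle $0\le\epsilon_j\le2\beta+A_j/6$.
\item[(ii)] For $\beta_-<\beta<\beta_+$, the users cannot attain their largest exponents simultaneously.
\item[(iii)] For $\beta\ge\beta_+$, the region is the square $0\le\epsilon_j\le(\sqrt{A_1}+\sqrt{A_2})^2/6$.
\item[(iv)] The region for orthogonal access is obtained by deleting the square-root term in \eqref{eq:main}. It equals the full region if and only if $\beta\le\beta_-$.
\end{itemize}
\end{theorem}

\begin{proof}
Apply Theorem~\ref{th:outer} with $W$ equal to the parameter that has the larger exponent. For two users $\Lambda\le2\lambda_{\max}$, so \eqref{eq:outer} and \eqref{eq:inner} both reduce to \eqref{eq:main}. This gives the region, and likewise the region for orthogonal access.

(i) At the corner $\epsilon_j=2\beta+A_j/6$, the square root vanishes and \eqref{eq:main} reads
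\[
12\beta+\max\{A_1,A_2\}+\tfrac13\min\{A_1,A_2\}\le A_1+A_2 .
\]
This is equivalent to $\beta\le\beta_-$.

(ii) Suppose that the individual maxima $\epsilon_1^*,\epsilon_2^*$ are jointly achievable. Since $\beta<\beta_+$, all constraints are strict at $(2\beta,2\beta)$, so both maxima exceed $2\beta$. For $\epsilon_1,\epsilon_2\ge2\beta$, the left side of \eqref{eq:main} is strictly increasing in each exponent and the right side is nonincreasing. Hence \eqref{eq:main} is strict at $(\epsilon_1^*,2\beta)$, and the maximality of $\epsilon_1^*$ forces $\epsilon_1^*=2\beta+A_1/6$. The same holds for user 2. So the corner is achievable, contrary to $\beta>\beta_-$.

(iii) The right side of \eqref{eq:main} is at most $12\beta_+$, so $\epsilon_j\le2\beta_+\le2\beta$. Then $\lambda_1=\lambda_2=0$, and \eqref{eq:main} describes the square.

(iv) For $\beta\le\beta_-$, the corner satisfies \eqref{eq:main} without the square-root term. For $\beta>\beta_-$, the corner violates \eqref{eq:main}. Equality then holds at an interior point of the segment from the origin to the corner. The square root is positive there, so this point is achievable, but not with orthogonal access.
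\end{proof}

\subsection{Linear functions of the parameters}

A receiver may want only the mean of two readings, or only their difference.

\begin{theorem}\label{th:lin}
In the setting of Theorem~\ref{th:main}, let $W=a_1U_1+a_2U_2$ with fixed $a_1,a_2\ne0$. The largest exponent with which $W$ can be estimated, over all modulators, is
\[
\begin{cases}
\max\{\epsilon:(\epsilon,\epsilon)\text{ is achievable}\}, & a_1+a_2\ne0,\\[2pt]
2\beta+\min\{A_1,A_2\}/6, & a_1+a_2=0.
\end{cases}
\]
\end{theorem}

\begin{proof}
Suppose that $W$ is estimated with exponent at least $\epsilon$. A receiver that knows one parameter then estimates the other with exponent at least $\epsilon$. So the first part of Theorem~\ref{th:outer} applies with $\lambda_1=\lambda_2=(\epsilon-2\beta)^+$, and gives $\epsilon\le2\beta+\min\{A_1,A_2\}/6$.

If $a_1+a_2\ne0$, rescale so that $a_1+a_2=1$. The second part of Theorem~\ref{th:outer} shows that $(\epsilon,\epsilon)$ satisfies \eqref{eq:main}. Conversely, estimates of both parameters with exponent $\epsilon$ give an estimate of $W$ with exponent at least $\epsilon$.

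For $W=U_1-U_2$ we use modular reduction, as in \cite{KM}. Let $\lambda=\min\{A_1,A_2\}/6$, $\Delta=\theta e^{-\lambda T/2}$ and $M=2\lceil Te^{\lambda T/2}\rceil+3$. Each user sends $\lfloor U_j/\Delta\rfloor\bmod M$ by orthogonal signals in its own subspace. The receiver subtracts the decoded residues, takes the representative of least absolute value, and multiplies it by $\Delta$.

The event $|W|>T\theta$ is negligible by (C2). Outside it, the error is at most $\Delta$ if both residues are correct, and is $O(T\theta)$ otherwise. A residue is wrong with probability at most $2Me^{-3\lambda T/2}=e^{-\lambda T+o(T)}$. The exponent is therefore at least $2\beta+\lambda$.
\end{proof}

\subsection{More than two users}

For any $K$, Theorems~\ref{th:outer} and~\ref{th:inner} decide the achievability of every tuple with $\Lambda\le2\lambda_{\max}$. This covers the case in which only two parameters are wanted and the other users act as helpers. For equal energies and equal exponents, they give the following.

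\begin{theorem}\label{th:K}
Let $A_j=A$ for all $j$. Let $\epsilon^*$ be either the supremum of the exponents achievable for all $K$ parameters at once, or the supremum of the exponents achievable for their mean. If $\beta\ge K^2A/12$, then $\epsilon^*=K^2A/6$. Otherwise,
\[
\Phi(2K+4)\le\epsilon^*\le\Phi(K+6),\qquad
\Phi(t)=2\beta+\min\left\{\frac A6,\ \frac{K^2A-12\beta}{6K(K-1)+t}\right\}.
\]
The two bounds coincide if $K=2$ or $\beta\le(K-1)A/18$. They always differ by less than one percent of the upper bound.
\end{theorem}

\begin{proof}
Put $\lambda_j=\lambda=(\epsilon-2\beta)^+$, so that $\Lambda=K\lambda$ and $\Gamma=K^2A-6K(K-1)\lambda$. Solving $6\lambda\le A$ together with \eqref{eq:inner} or \eqref{eq:outer} gives the stated bounds. The mean is treated as in Theorem~\ref{th:lin}.

For $\beta\le(K-1)A/18$, both minima equal $A/6$. For larger $\beta$, the minimum accounts for at most a fraction $3/(2K+1)$ of $\Phi(K+6)$. Replacing $t=K+6$ by $t=2K+4$ reduces the minimum by at most a fraction $(K-2)/(6K^2-4K+4)$. The product of these fractions is largest at $K=3$, where it is $3/322$.
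\end{proof}

\section{Numerical Results}\label{sec:num}

Let $K=2$ and $A_1=A_2=1$. By Theorem~\ref{th:main}, the largest common exponent is
\[
\min\left\{2\beta+\frac16,\ \frac{1+7\beta}{5},\ \frac23\right\},
\]
while orthogonal access gives $\min\{2\beta+1/6,\,(1+2\beta)/4,\,1/3\}$. The largest exponent of one user is $2\beta+1/6$ for $\beta\le1/12$, and $\sqrt{4\beta/3}$ for $1/12\le\beta\le1/3$. Table~\ref{tab} compares these values with the bound $\min\{2\beta+1/6,\,2/3\}$ that follows from Burnashev's theorem. At $\beta=1/6$, for example, both users can have exponent $0.433$. Raising one of them to its maximum, $0.471$, lowers the other to $0.333$.

\begin{table}[ht]
\centering
\caption{MSE exponents for two users with $A_1=A_2=1$}\label{tab}
\begin{tabular}{l|cccccc}
$\beta$ & $0$ & $1/18$ & $1/12$ & $1/6$ & $1/4$ & $1/3$\\\hline
Upper bound from \cite{Burnashev85} for either parameter & 0.167 & 0.278 & 0.333 & 0.500 & 0.667 & 0.667\\
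One parameter & 0.167 & 0.278 & 0.333 & 0.471 & 0.577 & 0.667\\
Both parameters, or their mean & 0.167 & 0.278 & 0.317 & 0.433 & 0.550 & 0.667\\
Both parameters, orthogonal access & 0.167 & 0.278 & 0.292 & 0.333 & 0.333 & 0.333\\\hline
Difference of the parameters & 0.167 & 0.278 & 0.333 & 0.500 & 0.667 & 0.833
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:conc}

We determined the MSE exponent region of two correlated parameters on the coherent Gaussian MAC with peak energy constraints and unrestricted dimension. At weak correlation, each user does as well as if the receiver knew the other parameter. At strong correlation, the users do as well as a single transmitter with their combined amplitude. Between the two thresholds they must trade accuracy.

For three or more users, the gap in Theorem~\ref{th:K} remains open. The outer bound holds in every dimension, including the case $N=T$ of \cite{UKM}, but we do not claim that it is tight under such a bandwidth constraint.

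\section{Appendix}

\subsection{The posterior process}

Lemmas~\ref{lem:quarter} and~\ref{lem:sixth} use the posterior process of nonlinear filtering \cite{LS}, which also underlies Eldan's stochastic localization \cite{Eldan}. Let $B_t$ be a standard Brownian motion in $\mathbb{R}^N$, independent of $J$, and let $\xi_t=t\bx_J+B_t$. The posterior of $J$ given the path up to time $t$ is
\[
\pi_t(i)\propto\exp\big(\langle\bx_i,\xi_t\rangle-t\|\bx_i\|^2/2\big).
\]
So $\xi_t$ is a sufficient statistic for that path, and we may take $Y_t=\xi_t/\sqrt t$. Define
\[
\mu_t=\sum_i\pi_t(i)\bx_i,\qquad
\tau_s(i)=\int_0^s\|\bx_i-\mu_t\|^2dt,\qquad
G_s=\int_0^s\langle\bx_J-\mu_t,dB_t\rangle .
\]
The innovation $\tilde B_s=\xi_s-\int_0^s\mu_t\,dt$ is a Brownian motion in the filtration of $\xi$, and It\^o's formula gives
\begin{equation}\label{eq:filter}
d\pi_t(i)=\pi_t(i)\langle\bx_i-\mu_t,d\tilde B_t\rangle .
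\end{equation}
Since $d\tilde B_t=(\bx_J-\mu_t)dt+dB_t$, it follows that
\begin{equation}\label{eq:post}
G_s+\tfrac12\tau_s(J)=\log\big(M\pi_s(J)\big)\le\log M .
\end{equation}
For $s\le1/4$, the martingale $G$ has quadratic variation $\tau_s(J)\le4s\cE\le\cE$. Hence
\begin{equation}\label{eq:tail}
\Pr\{G_s<-v\}\le e^{-v^2/(2\cE)}.
\end{equation}

\subsection{Proof of Lemma~\ref{lem:quarter}}

From the path up to time $1/4$, form
\[
\by^*=2\xi_{1/4}+2\int_0^{1/4}\mu_t\,dt
=\bx_J+2\Big(B_{1/4}-\int_0^{1/4}(\bx_J-\mu_t)\,dt\Big),
\]
and apply the given rule to $\by^*$. Let $\Pr'$ have density $\exp(G_{1/4}-\tau_{1/4}(J)/2)$ with respect to $\Pr$. The drift $\bx_J-\mu_t$ is bounded, so Girsanov's theorem applies conditionally on $J$. Under $\Pr'$, the index $J$ is uniform and $\by^*-\bx_J$ is a standard Gaussian vector independent of $J$. The rule therefore errs with probability $p$ under $\Pr'$.

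On the event $G_{1/4}\ge-v$, \eqref{eq:post} gives
\[
\frac{d\Pr}{d\Pr'}=\exp\big(G_{1/4}+\tfrac12\tau_{1/4}(J)-2G_{1/4}\big)\le Me^{2v}.
\]
Together with \eqref{eq:tail}, this gives the claimed bound under $\Pr$. By sufficiency, the best rule based on $Y_{1/4}$ does at least as well. \qed

\subsection{Proof of Lemma~\ref{lem:mid}}

Let $\varphi$ be the standard Gaussian density and $\hat g$ the rule. Since posterior probabilities sum to one,
\[
p=\frac1M\sum_{i,i'}\int\varphi(\by-\bx_i)\,q(i'\,|\,\by-\bx_i/2)\,\mathbf{1}\{\hat g(\by)\ne g(i)\}\,d\by .
\]
In the term $(i,i')$, substitute $\by=(\bx_i+\bx_{i'})/2+\bz$. As $q\le1$, the product of the first two factors is at least $\varphi(\bz)\,\Xi_{ii'}(\bz)$, where
\[
\Xi_{ii'}(\bz)=\exp\Big(-\frac{d_{ii'}^2}8-\frac{|\langle\bz,\bx_i-\bx_{i'}\rangle|}2\Big)\,
q(i\,|\,\bx_i/2+\bz)\,q(i'\,|\,\bx_{i'}/2+\bz).
\]
Both the substitution and $\Xi_{ii'}$ are symmetric in $i,i'$. If $g(i)\ne g(i')$, then $\hat g(\by)$ differs from at least one of the two labels. So the terms $(i,i')$ and $(i',i)$ add up to at least $\E\,\Xi_{ii'}(\bz)$. By Jensen's inequality, this is at least $\exp(-d_{ii'}^2/8-d_{ii'}/2-h_i-h_{i'})$. Finally, $d_{ii'}\le2\sqrt{\cE}$. \qed

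\subsection{Proof of Lemma~\ref{lem:sixth}}

Let $C_s(i,i')=\int_0^s\langle\bx_i-\mu_t,\bx_{i'}-\mu_t\rangle\,dt$. By \eqref{eq:filter} and the product rule, $\pi_s(i)\pi_s(i')e^{-C_s(i,i')}$ is a bounded martingale on $[0,1/6]$. Given the path up to time $1/6$, the indices $J$ and $J'$ are independent with law $\pi_{1/6}$. Writing $C=C_{1/6}(J,J')$, we obtain
\begin{equation}\label{eq:pair}
\E\big[e^{-C}\,\mathbf{1}\{(J,J')=(i,i')\}\big]=M^{-2}.
\end{equation}
Summing over all pairs gives $\E e^{-C}=1$, so $\Pr\{C<-v\}\le e^{-v}$.

By \eqref{eq:post} and \eqref{eq:tail}, $\tau_{1/6}(J)/2\le\log M+v$ except with probability at most $e^{-v^2/(2\cE)}$. The same holds for $J'$, which has the same joint law with the path. By polarization,
\[
C=\tfrac12\tau_{1/6}(J)+\tfrac12\tau_{1/6}(J')-\tfrac1{12}d_{JJ'}^2 .
\]
Outside the three exceptional events we therefore have
\[
C\le\tfrac32C+\tfrac12v\le3\log M+4v-\tfrac18d_{JJ'}^2 .
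\]
By \eqref{eq:pair}, the probability that $(J,J')=(i,i')$ and that no exceptional event occurs is at most $Me^{4v}e^{-d_{ii'}^2/8}$. Summing over $F$ completes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:add}}

The I-MMSE identity \cite{GSV} states that, for $X$ with a finite second moment,
\[
\frac{d}{dt}I(X;\sqrt tX+\bz)=\frac12\E\big\|X-\E[X|\sqrt tX+\bz]\big\|^2 .
\]
Consequently,
\[
D(X)=\frac12\int_0^{1/6}\E\big\|\E[X|\sqrt tX+\bz]\big\|^2dt\ge0 .
\]
Let $X=\sum_jX_j$. The observation $\sqrt tX+\bz$ is a function of $\sqrt tX_j+\bz$ and $(X_l)_{l\ne j}$, and the latter collection is independent of $(X_j,\bz)$. By Jensen's inequality,
\[
\E\big\|\E[X_j|\sqrt tX+\bz]\big\|^2\le\E\big\|\E[X_j|\sqrt tX_j+\bz]\big\|^2 .
\]
Now write $\E[X|\sqrt tX+\bz]=\sum_j\E[X_j|\sqrt tX+\bz]$ and apply the triangle inequality in $L^2(dt\times d\Pr)$. \qed

\end{document}
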